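\documentclass{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{remk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\hsep}{sep}

\begin{document}

\begin{frontmatter}
\title{Virtual shuffles of copulas and the approximation threshold
of a measure of dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The measure of dependence $\omega_*$ of Ruankong, Santiwipanont and
Sumetkijakan is the largest normalized Sobolev distance from independence
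that a copula reaches under shuffling. We ask how well it can be computed,
in relative error, from the matrix of a checkerboard copula. There is a
constant $\kappa$, defined by a variational problem, such that every
approximation factor below $\kappa$ is achieved in polynomial time and, under
the Exponential Time Hypothesis, no factor above $\kappa$ is. We prove that
$0.629<\kappa\le(\sqrt3/\pi)^{1/2}=0.7425\ldots$, and leave the exact value
open. Under the same hypothesis, $(\sqrt3/\pi)^{1/2}$ is the exact threshold
for deciding whether $\omega_*$ nearly equals the maximal correlation
coefficient or is at most a given fraction of it.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In practice, a copula-based measure of dependence is often evaluated on a
checkerboard copula, that is, on a doubly stochastic matrix. For many measures
this is easy. The measure $\omega(C)=\sqrt3\norm{C-\Pi}$ of Siburg and
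Stoimenov \cite{SS}, where $\norm{\cdot}$ is the Sobolev norm, is one of them.
Its square is the average of the two directed coefficients of Dette et
al.~\cite{DSS} and Chatterjee \cite{Ch21}, which have closed forms on
checkerboards. See \cite{Ro}. The rearrangement used by Strothmann et
al.~\cite{SDS} is found by sorting, and the maximal correlation coefficient
$\rho$ is a singular value of the matrix.

Ruankong et al.~\cite{RSS} maximized the Sobolev norm over all shuffles of the
two variables. They obtained the $*$-norm and the measure
$\omega_*(C)=\sqrt3\norm{C-\Pi}_*$. Like $\rho$, this measure is invariant
under Borel bijections and equals one under complete dependence. They
evaluated it for some copulas of unit $*$-norm and for their convex sums with
$\Pi$. It is natural to ask how far such evaluations can be carried, and
whether $\omega_*$ is as tractable as $\rho$.

We say that an algorithm \emph{achieves the factor} $a$ if, given the rational
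matrix of a checkerboard copula $C$, it returns a number between
$a\,\omega_*(C)$ and $\omega_*(C)$. We shall define a constant $\kappa$ with
\[
0.6293\ldots=\frac{16}{16+3\pi}\;\le\;\kappa\;\le\;
c:=\Bigl(\frac{\sqrt3}{\pi}\Bigr)^{1/2}=0.7425\ldots
\]
and show that every factor below $\kappa$ is achieved in polynomial time. No
factor above $\kappa$ is, provided that the Exponential Time Hypothesis (ETH)
holds. This hypothesis \cite{IP} says that, for some $s>0$, satisfiability of
3-CNF formulas in $n$ variables cannot be decided in time $2^{sn}$. We do not
determine $\kappa$ exactly. For the comparison with the maximal correlation,
however, the threshold is explicit. One always has $\omega_*\le\rho$. If
$a<c$, copulas with $\omega_*\le a\rho$ can be told apart in polynomial time
from those with $\omega_*/\rho$ sufficiently close to one. If $a>c$ and ETH
holds, they cannot.

Our lower bounds concern relative error. This is the usual notion for a norm,
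and $\omega_*$ is homogeneous along segments starting at $\Pi$. The hard
copulas are symmetric and close to $\Pi$, and we claim nothing about a fixed
additive error.

We know of no earlier work on the complexity of $\omega_*$. The closest results
are about maximizing a positive semidefinite quadratic form. Over the cube,
Nesterov \cite{Ne} obtained the factor $2/\pi$ from an inequality which goes
back to Grothendieck and Rietz \cite{Ri}. Together with
Lemma~\ref{lem:basic}(1) below, this gives the factor
$(2/(3\pi))^{1/2}\approx0.46$ for $\omega_*$. Bri\"et et al.~\cite{BRSa} proved
that improving on $2/\pi$ is NP-hard, and Khot and Naor \cite{KN} found the
sharp thresholds for kernel clustering under the Unique Games Conjecture. In
these problems the sizes of the classes are free. A shuffle preserves measure
and therefore prescribes them. Raghavendra and Tan \cite{RT} gave algorithms
for problems with prescribed sizes, and Ghoshal and Lee \cite{GL} derived
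hardness from integrality gaps for such problems, with a loss in the factor and
under the Small-Set Expansion Hypothesis.

Several ideas are borrowed. The conditioning argument in our algorithm is that
of Barak et al.~\cite{BRSt} and \cite{RT}. Turning a worst instance of a
relaxation into a reduction is due to Raghavendra \cite{Ra}. See also
\cite{RS}. Our source of hardness is a theorem of Harrow and Montanaro
\cite{HM} on product vectors, which Barak et al.~\cite{BBH} applied to the
$2\to4$ norm. We also use the near normality of Gaussian polynomials with small
Hessians \cite{Ch09}, for which see also \cite{NP,DS}. The new ingredient is a
space of functions which either nearly contains all centered functions of a
hidden label, or consists entirely of nearly normal random variables. It takes
the place of the usual long codes, and it loses nothing when sizes are
prescribed.

The paper is organized as follows. In Section 2 we express $\omega_*$ through
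quadratic forms. Section 3 constructs the space just described. Virtual
shuffles are introduced in Section 4, and in Section 5 they are used to define
and estimate $\kappa$. Section 6 contains the two threshold theorems.

\section{Basics of checkerboard copulas}

The \emph{Sobolev norm} is given by $\norm{A}^2=\iint|\nabla A|^2$, and
$\Pi(x,y)=xy$. Following \cite{RSS}, put
\[
\omega_*(C)=\sqrt3\,\sup_{U,V}\norm{U*C*V-\Pi},
\]
where $U$ and $V$ range over the invertible copulas. If $(X,Y)$ has
distribution function $C$, then the copulas $U*C*V$ are those of the pairs
$(f(X),g(Y))$ with $f,g$ measure-preserving bijections of $[0,1]$. See
\cite[Section 4]{RSS}.

Write $[n]=\{1,\dots,n\}$ and divide $[0,1]$ into equal intervals
$I_1,\dots,I_n$. The \emph{checkerboard copula} $C_P$ of a doubly stochastic
$n\times n$ matrix $P$ has density $nP_{ij}$ on $I_i\times I_j$. Finite sets
carry the uniform probability unless another one is named. We write $\Av$ for
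the average and $L^2_0$ for the real functions of mean zero. The maximal
correlation $\rho(C_P)$ is the norm of $P$ on $L^2_0([n])$.

\begin{defn}
A \emph{form} on $[n]$ is a positive semidefinite quadratic form
$Q(f)=\sum_{i,j}K_{ij}f_if_j$ which vanishes on constants. For vectors $v_i$ in
a Hilbert space we put $Q(v)=\sum_{i,j}K_{ij}\ip{v_i}{v_j}$. A \emph{path} is a
map $F\colon[0,1]\to[0,1]^n$ with nondecreasing coordinates such that
$\Av_iF_i(t)=t$. We define
\[
\xi_*(Q)=\sup_F\,6\int_0^1Q(F(t))\,dt .
\]
\end{defn}

Note that $\Var F(t)\le t(1-t)$ and $6\int_0^1t(1-t)\,dt=1$. Note also that
$\xi_*$ is unchanged if every index is split into the same number of copies and
$Q$ is applied to the averages over the copies. So $n$ may be assumed large.

\begin{lem}\label{lem:formula}
Let $Q_P(f)=\Var(Pf)$. Then
\[
\omega_*(C_P)^2=\tfrac12\bigl(\xi_*(Q_P)+\xi_*(Q_{P^T})\bigr),
\]
and both $\xi_*(Q_P)$ and $\xi_*(Q_{P^T})$ are at most $\rho(C_P)^2$.

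Conversely, write a nonzero form as $Q(f)=\Av_i(Bf)_i^2$ with $B$ symmetric,
and let $0<\lambda\le1/(2n\norm{B})$. Then $P_{ij}=1/n+\lambda B_{ij}$ defines
a symmetric checkerboard copula with density in $[\frac12,\frac32]$, for which
$\omega_*=\lambda\,\xi_*(Q)^{1/2}$ and $\rho=\lambda\norm{B}$.
\end{lem}

\begin{proof}
The squared Sobolev distance from $\Pi$ to the copula of $(f(X),g(Y))$ is
\[
\int_0^1\Var\Pr(g(Y)\le t\mid X)\,dt+\int_0^1\Var\Pr(f(X)\le t\mid Y)\,dt,
\]
so the two terms can be maximized separately. The first one equals
$\int Q_P(F(t))\,dt$ for the path $F_j(t)=\Pr(g(Y)\le t\mid Y\in I_j)$. Every
path $F$ is a uniform limit of such paths. Indeed, the copula whose conditional
distribution function on $I_j$ is $F_j$ is a uniform limit of shuffles of Min
\cite[Theorem 3.1]{MST}. The second term is treated in the same way. The upper
bound follows from $Q_P(F(t))\le\rho^2t(1-t)$. For the converse, observe that
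$B\one=0$ and $Q_P=Q_{P^T}=\lambda^2Q$.
\end{proof}

\begin{lem}\label{lem:basic}
Let $Q$ be a form on $[n]$. Then the following statements hold.
\begin{enumerate}
\item $2\max Q\le\xi_*(Q)\le6\max Q$, the maximum being taken over $[0,1]^n$.
\item If $f_a\ge0$ and $\sum_af_a\le\one$, then $\sum_aQ(f_a)\le2\xi_*(Q)$.
\item If $f$ is a bounded random element of $\R^n$ and $G$ is a standard normal
vector, then $\E Q(f)\ge Q(\E f)+Q(\E[fG])$, where $\E[fG]$ is the family of
vectors $\E[f_iG]$.
\item If $|v_i|\le1$ for all $i$, then $Q(v)\le\pi\,\xi_*(Q)$.
\end{enumerate}
\end{lem}

\begin{proof}
1. The upper bound is clear. For nonconstant $f\in[0,1]^n$, the path which runs
linearly from $0$ to $f$ and then linearly to $\one$ has
$6\int Q(F)=2Q(f)$.

2. By 1., $Q(g)=4Q((\one+g)/2)\le2\xi_*(Q)$ for $g\in[-1,1]^n$. Average this
over $g=\sum_a\pm f_a$.

3. Write $Q$ as a sum of squares of linear functionals, and apply Bessel's
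inequality to the orthonormal system formed by $1$ and the coordinates of $G$.

4. Apply 3.\ to $f_i=|v_i|\operatorname{sign}\ip{G}{v_i}$. Here
$\E[f_iG]=\sqrt{2/\pi}\,v_i$ and $Q(f)\le2\xi_*(Q)$.
\end{proof}

Paths may be replaced by objects with finitely many levels. A \emph{labelling
of order} $q\ge2$ is a family $h=(h_1,\dots,h_q)$ of nonnegative functions on
$[n]$ with sum $\one$. With $h_{\le b}=h_1+\dots+h_b$, put
\[
\Xi_Q(h)=\frac6q\sum_{b=1}^qQ(h_{\le b}),\qquad
\beta(h)=\sum_{a=1}^q\Bigl|\Av h_a-\frac1q\Bigr| .
\]
We shall often use the identity
$\frac6q\sum_{b=1}^q\frac bq(1-\frac bq)=1-q^{-2}$. Throughout, $o(1)$ denotes
a quantity which depends only on $q$ and tends to zero as $q\to\infty$.

\begin{lem}\label{lem:levels}
Every labelling $h$ of order $q$ satisfies
\[
\Xi_Q(h)\le\bigl(1+14\sqrt{\beta(h)+1/q}\,\bigr)\,\xi_*(Q),
\]
and there is one with $\beta(h)=0$ and $\Xi_Q(h)\ge(1-15/\sqrt q)\,\xi_*(Q)$.
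\end{lem}

\begin{proof}
A path $F$ and points $0=t_0\le\dots\le t_q=1$ give the labelling
$h_a=F(t_a)-F(t_{a-1})$. By linear interpolation, every labelling arises in
this way. Put $\ell_a=t_a-t_{a-1}=\Av h_a$, $\beta=\beta(h)$ and
$\xi_*=\xi_*(Q)$, and let $\tilde F=F(t_a)$ on $(t_{a-1},t_a]$. Since
$\ell_a\le\beta+1/q$, Lemma~\ref{lem:basic}(2) gives
\[
6\int Q(\tilde F-F)
=6\int_0^1\sum_a\ell_a\,Q\bigl(F(t_a)-F(t_a-s\ell_a)\bigr)\,ds
\le12(\beta+1/q)\,\xi_* .
\]
By Lemma~\ref{lem:basic}(1), $6\int Q(\tilde F)$ is at most $3\xi_*$ and
differs from $\Xi_Q(h)$ by at most $3\beta\xi_*$. The triangle inequality for
the seminorm $(6\int Q)^{1/2}$ and the bound $\beta\le2$ now yield
\begin{align*}
\Bigl|\Xi_Q(h)-6\int Q(F)\Bigr|
&\le\Bigl(3\beta+(1+\sqrt3)\sqrt{12(\beta+1/q)}\Bigr)\xi_*\\
&\le14\sqrt{\beta+1/q}\;\xi_* .
\end{align*}
This proves the first claim. For the second, take $t_a=a/q$ and a nearly
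optimal path.
\end{proof}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function, and let $J(t)=\varphi(\Phi^{-1}(t))$, with $J(0)=J(1)=0$. For a
standard normal $Z$,
\[
\E[Z\one_{\Phi(Z)\le t}]=-J(t)\qquad\text{and}\qquad
6\int_0^1J^2=6\int_\R\varphi^3=\frac{\sqrt3}{\pi}=c^2 .
\]

\begin{lem}\label{lem:normal}
Let $\mathcal V$ be a subspace of $L^2_0([n])$. Suppose that every unit vector
$g\in\mathcal V$ can be coupled with a standard normal $Z$ so that
$\E(g-Z)^2\le\delta^2$. If $Q(f)$ is the squared norm of the projection of $f$
onto $\mathcal V$, then $\xi_*(Q)^{1/2}\le c+\delta$.
\end{lem}

\begin{proof}
Let $0\le f\le1$ have mean $t$. Among random variables with these two
properties, $\E[fZ]$ is largest for the indicator of an upper tail of $Z$.
Hence $\E[fg]=\E[(f-t)g]\le J(t)+\delta\sqrt{t(1-t)}$. Taking the supremum over
$g$ gives the same bound for $Q(f)^{1/2}$, and Minkowski's inequality finishes
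the proof.
\end{proof}

\begin{remk}
Suppose that $Q(f)=\norm{Af}^2$ for a linear map $A$ on $L^2_0([n])$. A change
of size $\tau$ in $A$, in operator norm, changes $\xi_*(Q)^{1/2}$ and
$\norm{A}$ by at most $\tau$. All our reductions leave room for a small fixed
$\tau$. Fixed real constants, square roots of matrices, and spectral projections
cut in a gap of inverse polynomial width may therefore be replaced by rational
approximations. We do so without further comment.
\end{remk}

\section{Spaces with a hidden label}

For a Hermitian matrix $R$ on $\C^{e}\otimes\C^{e}$ with $0\le R\le\Id$, let
\[
\hsep(R)=\max_{|x|=|y|=1}\ip{x\otimes y}{R(x\otimes y)} .
\]
As inputs, such matrices have entries with rational real and imaginary parts.
We quote two results without proof. The first comes from a two-prover protocol
for 3-SAT with perfect completeness and arbitrarily small soundness, which
builds on Aaronson et al.~\cite{ABD}.

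\begin{thm}[Harrow and Montanaro {\cite[Section 4]{HM}}]\label{thm:HM}
Assume ETH and fix $0<\eta<1/2$. No polynomial-time algorithm, given $R$,
distinguishes $\hsep(R)\ge1-\eta$ from $\hsep(R)\le\eta$.
\end{thm}

\begin{thm}[Chatterjee {\cite[Theorem 2.2]{Ch09}}]\label{thm:Ch}
Let $p$ be a polynomial in a standard normal vector, with mean $0$ and variance
$1$. The total variation distance from the law of $p$ to the standard normal
law is at most
$2\sqrt5\,(\E|\nabla p|^4)^{1/4}(\E\norm{\nabla^2p}_{\mathrm{op}}^4)^{1/4}$.
\end{thm}

We also need two standard facts about a polynomial $p$ of degree at most $d$ in
a standard normal vector. See \cite{Ja}. The Hermite expansion gives
$\E|\nabla p|^2\le d\,\E p^2$ and
$\E\norm{\nabla^2p}_{\mathrm{HS}}^2\le d^2\,\E p^2$. By hypercontractivity, if
$\E p^2\le1$ then each moment of $p$, $|\nabla p|$ and
$\norm{\nabla^2p}_{\mathrm{HS}}$ is bounded in terms of its order and $d$ only.

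\begin{lem}\label{lem:real}
From $R$ one can compute in polynomial time a real symmetric matrix $N$ on
$\R^D\otimes\R^D$, $D=e^4$, with $0\le N\le\Id$, such that
\[
\ip{x\otimes y}{N(x\otimes y)}\le\hsep(R)
\]
for all unit vectors $x,y\in\R^D$, with equality for some pair with $x=y$.
\end{lem}

\begin{proof}
Let
$\mathcal M=\C^e\otimes\C^e\otimes\overline{\C^e}\otimes\overline{\C^e}$ be the
space of matrices on $\C^e\otimes\C^e$, with matrix units $E_{ab}$. The
Hermitian matrices $\frac{1+\mathrm i}2E_{ab}+\frac{1-\mathrm i}2E_{ba}$ form
an orthonormal basis of $\mathcal M$, which identifies the Hermitian matrices
with $\R^D$. Let $R$ act on $\mathcal M\otimes\mathcal M$ through the first
factor of the first copy and the second factor of the second copy. Let $N$ be
the entrywise real part of this operator in the product basis. Then
$0\le N\le\Id$. For unit $x,y\in\R^D$,
\[
\ip{x\otimes y}{N(x\otimes y)}=\operatorname{tr}R(\sigma\otimes\sigma'),
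\]
where $\sigma$ and $\sigma'$ are partial traces of the projections onto the
lines spanned by $x$ and $y$. They are positive semidefinite with trace one, so
the right side is at most $\hsep(R)$. Equality holds for $x=y=zz^*$, where $z$
is an optimal product vector for $R$.
\end{proof}

\begin{thm}\label{thm:space}
Let $m\ge2$ and $k\ge1$ be integers and let $0<\delta<1$. There are
$\eta\in(0,1/2)$ and a polynomial-time algorithm which, given $R$, constructs a
finite set $\Omega$, a Euclidean space $\mathcal S$ and a linear isometry
\[
\Lambda\colon L^2_0([m])\otimes\mathcal S\to L^2_0(\Omega)
\]
with the following properties.
\begin{enumerate}
\item If $\hsep(R)\ge1-\eta$, there are a unit vector $s\in\mathcal S$ and a map
$u\colon\Omega\to[m]$ such that
$\norm{\Lambda(\phi\otimes s)-\phi\circ u}\le\delta\norm{\phi}$ for all
$\phi\in L^2_0([m])$.
\item If $\hsep(R)\le\eta$, every orthonormal family $g_1,\dots,g_l$, $l\le k$,
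in the range of $\Lambda$ can be coupled with independent standard normal
$Z_1,\dots,Z_l$ so that $\sum_j\E(g_j-Z_j)^2\le\delta^2$.
\end{enumerate}
\end{thm}

\begin{proof}
For $z\in\R^m$ let $\iota(z)$ be the first index of a largest coordinate. Let
$\chi_a$ be the projection of $\one_{\iota=a}-1/m$ onto the polynomials of
degree at most $d$, with respect to the standard normal law. Fix $d$ so large
that, for standard normal $Z$,
\begin{equation}\label{eq:chi}
\sum_{a=1}^m\E\bigl(\chi_a(Z)-\one_{\iota(Z)=a}+1/m\bigr)^2
<\frac{\delta^2}{25m}.
\end{equation}
The construction has two more parameters, a small $\eta$ and a large integer
$r\ge2d$. They will depend only on $m$, $k$ and $\delta$.

\medskip\noindent
\textbf{$\bullet$ The space $\mathcal S$:}
Let $N$ be as in Lemma~\ref{lem:real}, and let $G=(G_1,\dots,G_m)$ consist of
independent standard normal vectors in $\R^D$. Let $\mathcal P$ be the space of
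tuples $f=(f_1,\dots,f_m)$ of polynomials of degree at most $d$ in $G$ such
that
\[
\sum_af_a=0\qquad\text{and}\qquad
f_a(G_{\sigma(1)},\dots,G_{\sigma(m)})=f_{\sigma(a)}(G)
\]
for all permutations $\sigma$. Each $f_a$ has mean zero, since the means are
equal and add up to zero. Put $\Lambda(\phi\otimes f)=\sum_a\phi(a)f_a$.

Let $\mathcal B$ be a positive semidefinite bilinear form on polynomials which
is invariant under permutations of the $G_a$. For $f,g\in\mathcal P$, the number
$\mathcal B(f_a,g_b)$ depends only on whether $a=b$. Hence, for
$\phi,\psi\in L^2_0([m])$,
\begin{equation}\label{eq:schur}
\mathcal B\bigl(\Lambda(\phi\otimes f),\Lambda(\psi\otimes g)\bigr)
=\ip{\phi}{\psi}\,\mathcal B'(f,g),
\end{equation}
where $\mathcal B'(f,g)=m(\mathcal B(f_1,g_1)-\mathcal B(f_1,g_2))$.

We use \eqref{eq:schur} twice. For $\mathcal B(p,p')=\E[pp']$, the form
$\mathcal B'$ is an inner product on $\mathcal P$, because
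$\mathcal B'(f,f)=0$ forces all $f_a$ to be equal and hence zero. With this
inner product $\Lambda$ is an isometry. Next, regard the blocks
$\nabla_a\nabla_bp$ of the Hessian as elements of $\R^D\otimes\R^D$, and
consider the quadratic form
\[
\mathcal E(p)=\sum_{a,b}\E\ip{\nabla_a\nabla_bp}{(\Id-N)\nabla_a\nabla_bp}.
\]
It induces a form $\mathcal E'$ on $\mathcal P$. Let $\mathcal S$ be spanned by
the eigenvectors of $\mathcal E'$ with eigenvalues below a threshold in
$[\sqrt\eta,2\sqrt\eta]$. As $\dim\mathcal P$ is polynomial in $D$, the
threshold can be chosen in a gap of inverse polynomial width. By
\eqref{eq:schur},
\begin{equation}\label{eq:energy}
\mathcal E(p)\le2\sqrt\eta\;\E p^2\qquad
\text{for all }p\in\Lambda\bigl(L^2_0([m])\otimes\mathcal S\bigr).
\end{equation}

\medskip\noindent
\textbf{$\bullet$ The set $\Omega$:}
The vector of the first $r$ normal moments is rational. It is interior to the
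convex hull of the curve $(z,\dots,z^r)$, since a nonzero nonnegative
polynomial has positive normal mean. So it is a rational convex combination of
rational points of that curve. In other words, some list of $\nu$ rational
numbers has these $r$ moments.

Take $mD$ random variables, uniform on this list, any $r$ of which are
independent. They can be realized on a uniform probability space $\Omega$ of
size polynomial in $D$. For prime $\nu$, evaluate a random polynomial of degree
less than $r$ at $mD$ points of the smallest sufficiently large field of
characteristic $\nu$, and apply a nonzero linear functional onto the prime
field. For general $\nu$, take a product over its prime factors.

Substitute these variables for the coordinates of $G$. Every polynomial of
degree at most $r$ keeps its mean. In particular, $\Lambda$ becomes an isometry
into $L^2_0(\Omega)$.

\medskip\noindent
\textbf{$\bullet$ Property 1:}
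Choose a unit vector $x$ with $\ip{x\otimes x}{N(x\otimes x)}\ge1-\eta$. Put
$Z^x=(\ip{x}{G_a})_{a\le m}$ and $f_a=\chi_a(Z^x)$. Then $f\in\mathcal P$. Under
the normal law, $\Lambda(\phi\otimes f)$ is an orthogonal projection of
$\phi(\iota(Z^x))$, and by \eqref{eq:chi} it lies within $\delta\norm{\phi}/5$
of this function. Thus $1-\delta/5\le\norm{f}\le1$.

Every block of the Hessian of $\Lambda(\phi\otimes f)$ is a multiple of
$x\otimes x$. Therefore $\mathcal E'(f)\le\eta d^2$, and the distance from $f$
to $\mathcal S$ is at most $d\eta^{1/4}$. If $d\eta^{1/4}\le\delta/5$, the
normalized projection $s$ of $f$ onto $\mathcal S$ satisfies
$\norm{s-f}\le3\delta/5$.

On $\Omega$, the vector $Z^x$ has the standard normal mixed moments up to order
$r$. The integrand in \eqref{eq:chi} is continuous almost everywhere and has
polynomial growth. By the method of moments, once $r$ is large,
\eqref{eq:chi} holds for every random vector with these moments. So
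$u=\iota(Z^x)$ satisfies
$\norm{\Lambda(\phi\otimes f)-\phi\circ u}\le\delta\norm{\phi}/5$ in
$L^2(\Omega)$, and Property 1 follows.

\medskip\noindent
\textbf{$\bullet$ Property 2:}
Let $A\in\R^D\otimes\R^D$ and let $x,y$ be unit vectors. Since $N^2\le N$ and
$(\Id-N)^2\le\Id-N$,
\begin{align*}
\ip{A}{x\otimes y}
&=\ip{(\Id-N)A}{x\otimes y}+\ip{A}{N(x\otimes y)}\\
&\le\ip{A}{(\Id-N)A}^{1/2}+\sqrt\eta\,\norm{A}_{\mathrm{HS}} .
\end{align*}
This bounds $\norm{A}_{\mathrm{op}}$. The squared operator norm of a block
matrix is at most the sum of those of its blocks. Hence, by \eqref{eq:energy},
a unit vector $p$ in the range of $\Lambda$ satisfies, under the normal law,
\[
\E\norm{\nabla^2p}_{\mathrm{op}}^2\le4\sqrt\eta+2\eta d^2 .
\]
Moreover, $\E\norm{\nabla^2p}_{\mathrm{op}}^4\le
(\E\norm{\nabla^2p}_{\mathrm{op}}^2)^{1/2}
(\E\norm{\nabla^2p}_{\mathrm{HS}}^6)^{1/2}$. By Theorem~\ref{thm:Ch} and
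hypercontractivity, each moment of $p$ tends to the corresponding normal moment
as $\eta\to0$, uniformly in $R$ and $p$. The moments of order at most $r/d$ are
the same on $\Omega$.

Now take any sequence of constructions with $\eta\to0$, $r\to\infty$ and
$\hsep(R)\le\eta$, and in each an orthonormal family $g_1,\dots,g_l$ in the
range of $\Lambda$, with $l$ fixed. Every unit linear combination of the $g_j$
converges in law to a standard normal variable. By the Cram\'er--Wold theorem,
$(g_1,\dots,g_l)$ converges in law to a standard normal vector. The second
moments agree, so it also converges in the quadratic Wasserstein distance.
Hence Property 2 holds for all sufficiently small $\eta$ and sufficiently large
$r$.
\end{proof}

\section{Virtual shuffles and a probabilistic interpretation}

\begin{defn}\label{def:virtual}
A \emph{virtual shuffle of order} $q$ on $[n]$ consists of a labelling $p$ of
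order $q$, regarded as a family of probability vectors $p(i)$ on $[q]$, and of
linear isometries $T_i$ from $L^2_0(p(i))$ into one Euclidean space
$\mathcal H$, such that
\begin{equation}\label{eq:virtual}
\beta(p)<\frac1q\qquad\text{and}\qquad\Av_{i,j}\norm{T_i^*T_j}\le q^{-3}.
\end{equation}
With $w_b(i)=T_i\bigl(\one_{[b]}-p_{\le b}(i)\bigr)$, its \emph{value} for a
form $Q$ is
\[
\val_Q(p,T)=\Xi_Q(p)+\frac6q\sum_{b=1}^qQ(w_b).
\]
\end{defn}

To see where this comes from, let $u_1,\dots,u_n$ be random labels with laws
$p(i)$, and put $T_i\phi=\phi(u_i)$. The value is then the expectation of
$\Xi_Q$ at the labelling $h_a(i)=\one_{u_i=a}$. The number $\norm{T_i^*T_j}$ is
the maximal correlation of $u_i$ and $u_j$. By \eqref{eq:virtual}, the labels
are typically spread almost evenly, so that sorting the intervals $I_i$ by
their labels is a shuffle which sends $I_i$ close to $u_i/q$. A virtual shuffle
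retains only the covariances, and no random labels with these covariances need
exist. Normal variables with these covariances always exist, and the next lemma
says what can be gained from them.

\begin{lem}\label{lem:round}
Let $(p,T)$ be a virtual shuffle of order $q$, let $\mathcal S$ be a Euclidean
space, and let $G$ be standard normal in $\mathcal H\otimes\mathcal S$. Let $H$
be a random labelling of order $q$ such that $H(i)$ is a function of
$(T_i\otimes\Id)^*G$ for each $i$, and $\beta(\E H)\le1/q$. Then
\[
\Xi_Q(\E H)+\frac6q\sum_{b=1}^qQ\bigl(\E[H_{\le b}G]\bigr)
\le(1+o(1))\,\xi_*(Q).
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:basic}(3), the left side is at most $\E\,\Xi_Q(H)$. The
maximal correlation of two jointly normal vectors is their largest canonical
correlation \cite[Chapter 10]{Ja}. So the covariance of $H_a(i)$ and $H_a(j)$
is at most $\norm{T_i^*T_j}$, and the random variable $\Av H_a$ has variance at
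most $q^{-3}$. It follows that $\E\beta(H)\le q^{-1}+q^{-1/2}$. Now apply
Lemma~\ref{lem:levels} and Jensen's inequality.
\end{proof}

\begin{lem}\label{lem:unit}
Let $v_1,\dots,v_n$ be unit vectors with $\Av_{i,j}|\ip{v_i}{v_j}|\le q^{-3}$.
Then there is a virtual shuffle of order $q$ with value $(1-q^{-2})Q(v)$, and
\[
\xi_*(Q)\ge(c^2-o(1))\,Q(v).
\]
\end{lem}

\begin{proof}
Take every $p(i)$ uniform and $T_i\phi=\phi\otimes v_i$. This is a virtual
shuffle with the stated value. Fix a unit vector $\phi_0\in L^2_0([q])$, put
$Z_i=\ip{G}{\phi_0\otimes v_i}$, and let $H_{\le b}(i)$ be the indicator of
$\Phi(Z_i)\le b/q$. Then $\beta(\E H)=0$ and
$\E[H_{\le b}(i)G]=-J(b/q)\,\phi_0\otimes v_i$. Apply Lemma~\ref{lem:round} with
$\mathcal S=\R$, and note that $\frac6q\sum_bJ(b/q)^2\to c^2$.
\end{proof}

\section{The constant $\kappa$}

\begin{defn}
Let $\kappa_q$ be the largest number such that
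\[
\kappa_q^2\,\val_Q(p,T)\le\xi_*(Q)
\]
for all $n$, all forms $Q$ on $[n]$ and all virtual shuffles $(p,T)$ of order
$q$ on $[n]$. Put $\kappa=\liminf_{q\to\infty}\kappa_q$.
\end{defn}

The following bounds do not depend on any hypothesis.

\begin{thm}\label{thm:kappa}
$\dfrac{16}{16+3\pi}\le\kappa\le c$.
\end{thm}

\begin{proof}
\textbf{$\bullet$ The upper bound:}
For all $L,r\ge2$ there are unit vectors $v_1,\dots,v_n\in\R^L$ over which every
polynomial of degree at most $r$ has the same average as over the sphere
\cite{SZ}. Let $\mathcal V$ consist of the functions $i\mapsto\ip{x}{v_i}$, and
let $Q$ be the squared norm of the projection onto $\mathcal V$. Then $Q(v)=1$
and $\Av_{i,j}\ip{v_i}{v_j}^2=1/L$. The unit vectors of $\mathcal V$ are the
functions $\sqrt L\ip{x}{v_i}$ with $|x|=1$. As $L,r\to\infty$, their moments
tend to the normal ones, uniformly in $x$. So Lemma~\ref{lem:normal} applies
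with $\delta\to0$, and Lemma~\ref{lem:unit} gives
$\kappa_q^2(1-q^{-2})\le c^2$.

\medskip\noindent
\textbf{$\bullet$ The lower bound:}
We first check that
\begin{equation}\label{eq:J}
J(t)\ge\sqrt{8/\pi}\;t(1-t).
\end{equation}
The difference $g$ of the two sides is symmetric about $\frac12$, and
$g(0)=g(\frac12)=g'(\frac12)=0$. Its second derivative $2\sqrt{8/\pi}-1/J$
increases on $(0,\frac12]$ from $-\infty$ to a positive value. So $g$ is concave
on some $[0,t_0]$ and convex on $[t_0,\frac12]$. It is nonnegative on the second
interval, and hence on the first.

Let $\theta=16/(16+3\pi)$ and $\theta'=\theta\sqrt{1-q^{-2}}$. Given a virtual
shuffle $(p,T)$, take $\mathcal S=\R^q$ with standard basis $(e_b)$, and put
\begin{gather*}
w(i)=\sqrt{6/q}\,\sum_bw_b(i)\otimes e_b,\qquad
p'=\theta p+\frac{1-\theta}{q},\\
\tau_i=\frac{\sqrt6}{q}\sum_bJ\bigl(p'_{\le b}(i)\bigr).
\end{gather*}
Then $\tau_i>0$, $\val_Q(p,T)=\Xi_Q(p)+Q(w)$, and
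$|w(i)|^2=\frac6q\sum_bp_{\le b}(i)(1-p_{\le b}(i))$. By \eqref{eq:J}, the
concavity of $t(1-t)$ and the inequality of the means,
\begin{align*}
\tau_i&\ge\frac{2}{\sqrt{3\pi}}
\Bigl(\theta|w(i)|^2+(1-\theta)(1-q^{-2})\Bigr)\\
&\ge\frac{4}{\sqrt{3\pi}}\sqrt{\theta(1-\theta)(1-q^{-2})}\;|w(i)|
=\theta'|w(i)| .
\end{align*}
So $z_i=\theta'w(i)/\tau_i$ has length at most one. Let
$Z_i=\ip{G}{z_i}+\sqrt{1-|z_i|^2}\,Z'$, where $Z'$ is standard normal and
independent of $G$, and define
\[
H_{\le b}(i)=\Pr\bigl(\Phi(Z_i)\le p'_{\le b}(i)\bigm|G\bigr).
\]
The vector $z_i$ lies in the range of $T_i\otimes\Id$. Also $\E H=p'$ and
$\beta(p')=\theta\beta(p)$, so Lemma~\ref{lem:round} applies. We have
$\Xi_Q(p')=\theta^2\,\Xi_Q(p)$ and
$\E[H_{\le b}(i)G]=-J(p'_{\le b}(i))z_i$. By convexity of $Q$,
\[
\frac6q\sum_bQ\bigl(\E[H_{\le b}G]\bigr)
\ge Q\bigl((\tau_iz_i)_i\bigr)=\theta'^2Q(w).
\]
Therefore $\theta'^2\val_Q(p,T)\le(1+o(1))\,\xi_*(Q)$, and $\kappa\ge\theta$.
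\end{proof}

\section{An application: computing the measure of dependence}

We first show that $\kappa_q$ governs the accuracy of a semidefinite program,
and then that each virtual shuffle gives a reduction.

\begin{prop}\label{prop:alg}
For each fixed $q$ there is a polynomial-time algorithm which, given a form $Q$
with rational coefficients, returns a number $A$ with
\[
(1-o(1))\,\xi_*(Q)\le A\le(\kappa_q^{-2}+o(1))\,\xi_*(Q).
\]
\end{prop}

\begin{proof}
Assume $n>2q^5$ and put $r=q^{14}$. The unknowns are laws $\mu$ of labels
$(u_i)_{i\in S}\in[q]^S$, one for each $S\subseteq[n]$ with $|S|\le r+1$, which
agree on intersections. For each $S$ with $|S|<r$ and each $\alpha\in[q]^S$, we
require that
\begin{enumerate}
\item[a.] the matrix $\mu(u_S=\alpha,\,u_i=a,\,u_j=b)$, indexed by the pairs
$(i,a)$ and $(j,b)$, is positive semidefinite;
\item[b.] $\mu(u_S=\alpha,\,u_i=a)\ge q^{-2}\mu(u_S=\alpha)$ for all
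$i\notin S$ and all $a$.
\end{enumerate}
We also require that
\begin{enumerate}
\item[c.] $\Av_{i,j}\mu(u_i=u_j)\le q^{-1}+q^{-5}$.
\end{enumerate}
Let $A$ be the maximum of
$\frac6q\sum_b\sum_{i,j}K_{ij}\,\mu(u_i\le b,\,u_j\le b)$. This is a bounded
semidefinite program of polynomial size, and independent uniform labels give a
relative interior point. Its value is computable in time polynomial in the
input size and the number of required digits \cite{GLS}. As
$\xi_*(Q)\ge2\max_iK_{ii}$, this gives any fixed relative accuracy.

Let $h$ be the labelling in the second part of Lemma~\ref{lem:levels}.
Independent labels with laws $(1-1/q)h(i)+q^{-2}$ are feasible. By convexity
they give $A\ge(1-1/q)^2\,\Xi_Q(h)$, which is the lower bound.

For the upper bound, let $\mu$ be feasible. Choose $t$ uniformly in
$\{0,\dots,r-1\}$, choose independent uniform indices $i_1,\dots,i_t$, and draw
their labels from $\mu$. Let $S$ be the set of these indices, and write $\mu'$
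for $\mu$ conditioned on the drawn labels. Put $p_a(i)=\mu'(u_i=a)$.

By a., there are vectors $x_{ia}$ with
$\ip{x_{ia}}{x_{jb}}=\mu'(u_i=a,\,u_j=b)$. The map
$\phi\mapsto\sum_a\phi(a)x_{ia}$ is an isometry on $L^2(p(i))$. It sends $\one$
to a unit vector $x_0$ which does not depend on $i$, because any two of these
images have inner product one. Let $T_i$ be its restriction to $L^2_0(p(i))$.
Then $\sum_{a\le b}x_{ia}=p_{\le b}(i)x_0+w_b(i)$ is an orthogonal
decomposition of a vector of length at most one. Consequently the objective at
$\mu$ is the expectation of $\val_Q(p,T)$, computed by the formula in
Definition~\ref{def:virtual}. By Lemma~\ref{lem:basic}(4), we always have
$\val_Q(p,T)\le6\pi\,\xi_*(Q)$.

It remains to estimate how often \eqref{eq:virtual} fails. First,
\[
\Av_{i,j}\mu'(u_i=u_j)=\sum_a|\Av_ix_{ia}|^2
\ge\frac1q+\sum_a\Bigl(\Av p_a-\frac1q\Bigr)^2 .
\]
So c.\ and the Cauchy--Schwarz inequality give $\E\beta(p)\le q^{-2}$.

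Next, the conditional entropy of $u_i$ given $u_{i_1},\dots,u_{i_t}$, averaged
over all the indices, lies in $[0,\log q]$. When $t$ increases by one, it
decreases by the expected average mutual information of $u_i$ and $u_j$ under
$\mu'$. For our random $t$, this expected information is therefore at most
$(\log q)/r$. Put $\Gamma_{ij}(a,b)=\mu'(u_i=a,\,u_j=b)-p_a(i)p_b(j)$. Pinsker's
inequality gives
\[
\E\Av_{i,j}\sum_{a,b}|\Gamma_{ij}(a,b)|\le\sqrt{2(\log q)/r}\le q^{-6}.
\]
For $i\in S$ we have $L^2_0(p(i))=\{0\}$. For $i\notin S$, the unit vectors of
$L^2_0(p(i))$ are bounded by $q$, by b. Hence
$\norm{T_i^*T_j}\le q^2\sum_{a,b}|\Gamma_{ij}(a,b)|$, and so
$\E\Av_{i,j}\norm{T_i^*T_j}\le q^{-4}$.

By Markov's inequality, $(p,T)$ is a virtual shuffle with probability at least
$1-2/q$. Therefore $A\le(\kappa_q^{-2}+12\pi/q)\,\xi_*(Q)$.
\end{proof}

\begin{prop}\label{prop:red}
Fix a form $Q$ on $[n]$ and a virtual shuffle $(p,T)$ of order $q$ with positive
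value. There are $\eta\in(0,1/2)$ and a polynomial-time algorithm which, given
$R$, constructs a form $Q'$ such that
\begin{enumerate}
\item $\xi_*(Q')\ge(1-o(1))\val_Q(p,T)$ if $\hsep(R)\ge1-\eta$;
\item $\xi_*(Q')\le(1+o(1))\,\xi_*(Q)$ if $\hsep(R)\le\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
We may assume that $p$ is rational. Indeed, move each $p(i)$ slightly without
changing its support, and compose $T_i$ with a continuously chosen isometry
between the old and the new space $L^2_0$. This preserves \eqref{eq:virtual}
and changes the value arbitrarily little. So there are $m\ge2$ and maps
$\pi_i\colon[m]\to[q]$ which carry the uniform law to $p(i)$.

Apply Theorem~\ref{thm:space} with this $m$, with $k=q$, and with a small
$\delta$. The constants implied by $O(\delta)$ below depend only on $Q$ and
$q$. Both $\val_Q(p,T)$ and $\xi_*(Q)$ are positive, so these errors can be
absorbed into the $o(1)$ terms by the choice of $\delta$. Define isometries
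\[
\Lambda_i\colon L^2_0(p(i))\otimes\mathcal S\to L^2_0(\Omega),\qquad
\Lambda_i(\phi\otimes s)=\Lambda\bigl((\phi\circ\pi_i)\otimes s\bigr).
\]
For a function $f$ on $[n]\times\Omega$ with sections $f_i=f(i,\cdot)$, put
\[
Q'(f)=Q\bigl((\Av_\Omega f_i)_i\bigr)
+Q\bigl(((T_i\otimes\Id)\Lambda_i^*f_i)_i\bigr).
\]
This is positive semidefinite and vanishes on constants, so it is a form.

1. Let $s$ and $u$ be as in Theorem~\ref{thm:space}(1), and let $h_a(i,\cdot)$
be the indicator of $\pi_i\circ u=a$. In $L^2(\Omega)$, the function
$h_{\le b}(i,\cdot)$ is within $\delta$ of
\[
p_{\le b}(i)+\Lambda_i\bigl((\one_{[b]}-p_{\le b}(i))\otimes s\bigr).
\]
Its mean is thus within $\delta$ of $p_{\le b}(i)$, and its image under
$(T_i\otimes\Id)\Lambda_i^*$ is within $\delta$ of $w_b(i)\otimes s$. Hence
$\Xi_{Q'}(h)=\val_Q(p,T)+O(\delta)$ and $\beta(h)\le1/q+O(\delta)$. The claim
follows from Lemma~\ref{lem:levels}.

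2. By Lemma~\ref{lem:levels}, it suffices to bound $\Xi_{Q'}(h)$ for labellings
$h$ of $[n]\times\Omega$ of order $q$ with $\beta(h)=0$. Fix $i$ and put
$y_{ia}=\Lambda_i^*h_a(i,\cdot)$, so that $|y_{ia}|\le1$. Let $e_1,\dots,e_l$ be
an orthonormal basis of the span of $y_{i1},\dots,y_{iq}$. By
Theorem~\ref{thm:space}(2), an extension of $\Omega$ carries a standard normal
vector $Z\in\R^l$ with $\sum_j\E(\Lambda_ie_j-Z_j)^2\le\delta^2$. Define the
probability vectors $\tilde h(z)=\E[h(i,\cdot)\mid Z=z]$. Since
$\E[h_a(i,\cdot)\Lambda_ie_j]=\ip{y_{ia}}{e_j}$, we have
\[
\Bigl|\sum_j\E[\tilde h_a(Z)Z_j]\,e_j-y_{ia}\Bigr|\le\delta .
\]
Now let $G$ be standard normal in $\mathcal H\otimes\mathcal S$. The vector with
coordinates $\ip{G}{(T_i\otimes\Id)e_j}$ has the same law as $Z$. Let $H(i)$ be
the value of $\tilde h$ at this vector.

Doing this for every $i$, with the same $G$, gives a random labelling $H$ of
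$[n]$. It satisfies
\[
\E H_a(i)=\Av_\Omega h_a(i,\cdot)\qquad\text{and}\qquad
\bigl|\E[H_a(i)G]-(T_i\otimes\Id)y_{ia}\bigr|\le\delta .
\]
In particular $\beta(\E H)=0$, and the left side in Lemma~\ref{lem:round} equals
$\Xi_{Q'}(h)+O(\delta)$. That lemma completes the proof.
\end{proof}

\begin{thm}\label{thm:main}
Consider the computation of $\omega_*(C_P)$ from a rational doubly stochastic
matrix $P$.
\begin{enumerate}
\item Every factor $a<\kappa$ is achieved by a polynomial-time algorithm. In
particular, the factor $0.629$ is.
\item Under ETH, no factor $a>\kappa$ is achieved by a polynomial-time
algorithm, even for symmetric copulas with density in $[\frac12,\frac32]$. In
particular, no factor above $c$ is.
\end{enumerate}
\end{thm}

\begin{proof}
1. Apply Proposition~\ref{prop:alg} to $Q_P$ and $Q_{P^T}$ with $q$ large. By
Lemma~\ref{lem:formula}, the square root of the average of the two answers,
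multiplied by a suitable constant, lies between $a\,\omega_*$ and $\omega_*$.

2. Let $\kappa<a'<a$. For arbitrarily large $q$ there are a form $Q$ and a
virtual shuffle of order $q$ with $\xi_*(Q)<a'^2\val_Q(p,T)$. If $q$ is large
enough, the bound in Proposition~\ref{prop:red}(2) is less than $a^2$ times the
bound in Proposition~\ref{prop:red}(1). Turn $Q'$ into a copula by
Lemma~\ref{lem:formula}, with a known $\lambda$, taking $\Pi$ if $Q'=0$. An
algorithm achieving the factor $a$ would then distinguish $\hsep(R)\ge1-\eta$
from $\hsep(R)\le\eta$, contrary to Theorem~\ref{thm:HM}.

The numerical statements follow from Theorem~\ref{thm:kappa}.
\end{proof}

\begin{remk}
Under ETH, suppose that a measure of dependence $\Delta$ is computable in
polynomial time on checkerboard copulas and satisfies
$a\,\omega_*\le\Delta\le b\,\omega_*$ there, with $a>0$. Then
$b/a\ge1/\kappa>1.346$, whichever of R\'enyi's postulates $\Delta$ may satisfy.
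\end{remk}

Finally, we compare $\omega_*$ with the maximal correlation coefficient.

\begin{thm}\label{thm:gap}
For $0<a<1-\varepsilon<1$, consider the problem of deciding, for a rational
checkerboard copula $C\ne\Pi$ known to satisfy one of
\[
\omega_*(C)\ge(1-\varepsilon)\rho(C)\qquad\text{and}\qquad
\omega_*(C)\le a\,\rho(C),
\]
which of the two holds.
\begin{enumerate}
\item If $a<c$, the problem is solvable in polynomial time for all sufficiently
small $\varepsilon$.
\item If $a>c$ and ETH holds, it is not solvable in polynomial time for any
$\varepsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
1. Let $Q$ be either $Q_P/\rho^2$ or $Q_{P^T}/\rho^2$, so that $Q\le\Var$ and
$\xi_*(Q)\le1$. For a fixed $q$, assume $n>2q^3$, and let $\Theta(Q)$ be the
maximum of $Q(v)$ over the families of unit vectors allowed in
Lemma~\ref{lem:unit}. This is a semidefinite program in the Gram matrix, with
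the identity as a relative interior point. As $a<c$, Lemma~\ref{lem:unit} gives
$q$ and $\gamma>0$ such that $\xi_*(Q)\le a^2$ implies $\Theta(Q)\le1-2\gamma$.
If $\omega_*\le a\rho$, this applies to at least one of the two forms. If
$\omega_*\ge(1-\varepsilon)\rho$, both forms have $\xi_*(Q)>1-4\varepsilon$. So
it suffices to show that the last inequality implies $\Theta(Q)\ge1-\gamma$ when
$\varepsilon\le L^{-3}$ and $L$ is a large integer.

Take a path $F$ with $6\int Q(F)>1-4\varepsilon$. Let $i$ be uniform on $[n]$
and, given $i$, let $U$ have distribution function $F_i$. Then $U$ is uniform on
$[0,1]$. Put $g_k(i)=\E[\sqrt2\cos k\pi U\mid i]$. The coefficient of
$F_i(t)-t$ at $\sqrt2\sin k\pi t$ is $g_k(i)/(k\pi)$, so Parseval's identity
gives
\[
6\int_0^1Q(F(t))\,dt=\sum_{k\ge1}\frac{6}{\pi^2k^2}\,Q(g_k).
\]
The weights add up to one and $Q(g_k)\le1$. Hence $Q(g_k)\ge1-7/L$ for $k\le L$.

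Let $Y=L^{-1/2}(\sqrt2\cos k\pi U)_{k\le L}$ and $y_i=\E[Y\mid i]$. Then
$\Av|y_i|^2\ge Q(y)\ge1-7/L$, and so $\E|Y-y_i|^2\le7/L$. Also
\[
\E(|Y|-1)^2\le\E(|Y|^2-1)^2
=\E\Bigl(\frac1L\sum_{k\le L}\cos2k\pi U\Bigr)^2=\frac1{2L}.
\]
If $v_i$ is a unit vector nearest to $y_i$, it follows that
$\Av|v_i-y_i|^2\le16/L$. Therefore
\[
Q(v)^{1/2}\ge\sqrt{1-7/L}-4/\sqrt L .
\]
For every unit vector $x$ we have $\Av\ip{y_i}{x}^2\le\E\ip{Y}{x}^2=1/L$, so
that $\Av_{i,j}|\ip{v_i}{v_j}|\le5/\sqrt L$. For large $L$, the family $v$ is
thus allowed in Lemma~\ref{lem:unit} and has $Q(v)\ge1-\gamma$.

2. Apply Theorem~\ref{thm:space} with $m=q$, $k=1$ and $\delta=q^{-2}$. If
$\mathcal S=\{0\}$, we know at once that $\hsep(R)<1-\eta$. Otherwise let $Q$ be
the squared norm of the projection onto the range of $\Lambda$. The copula
given by Lemma~\ref{lem:formula} has $\omega_*/\rho=\xi_*(Q)^{1/2}$.

If $\hsep(R)\le\eta$, this ratio is at most $c+\delta$ by
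Lemma~\ref{lem:normal}. If $\hsep(R)\ge1-\eta$, consider the labelling
$h_b=\one_{u=b}$ of $\Omega$. Apply Theorem~\ref{thm:space}(1) to the functions
$\one_{\{b\}}-1/q$ and $\one_{[b]}-b/q$. We obtain $\beta(h)\le q\delta=1/q$ and
$\Xi_Q(h)\ge(1-\delta)^2(1-q^{-2})$. By Lemma~\ref{lem:levels}, the ratio is at
least $1-o(1)$. For large $q$, a polynomial-time solution of the problem would
contradict Theorem~\ref{thm:HM}.
\end{proof}

We do not know whether $\kappa=c$, nor whether ETH can be weakened to
$\mathrm P\ne\mathrm{NP}$ in Theorems~\ref{thm:main} and~\ref{thm:gap}.

\end{document}
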